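# Dropout and the interpolation peak of fully trained two-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout was designed to limit overfitting, but its solvable models mostly use each example once, so that nothing can be memorized. We study a two-layer ReLU network whose two layers minimize the dropout loss on $n$ noisy examples labeled by a teacher. We work in high dimension, with the number of parameters $P$ proportional to $n$. When a fixed fraction of the labels is corrupted, we prove that the mean absolute test error of every minimizer has order

$$\sigma\,\frac{r\sqrt{P/n}}{1+rP/n},$$

where $r$ is the activation probability and $\sigma$ is the noise level. The constants are uniform in $P/n$ and in $r$ bounded away from one. The error therefore has an interpolation peak, which dropout places at $rP\asymp n$ and lowers to height $\sigma\sqrt r$. For Gaussian noise we obtain the same lower bound, and an upper bound larger by a factor $(1+P/n)^{1/6}$. We also determine how much noise is memorized, and relate the test error to the variance of the output over dropout masks.

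## 1 Introduction

Dropout [1] switches off a random set of hidden units at each training step and predicts with the rescaled full network. Its success is commonly attributed to two effects: it averages many subnetworks, and it discourages units from fitting noise in a coordinated way.

Several parts of this picture are understood. Averaging over masks produces an explicit penalty [2, 3], which yields upper bounds on the generalization gap [4]. The large-width limits of the dynamics on a fixed dataset are classified in Ref. [5]. Mori and Mignacco [6] solved a teacher-student model of online learning with dropout and found that dropout decorrelates the noise acquired by different units. Optimal schedules for that model are computed in Ref. [7]. Ref. [6] leaves open how dropout acts on memorization and overfitting when the examples are reused.

This question is most pressing when the numbers of parameters and examples are comparable, where the test error is observed to peak [8]. The peak has been computed for random features [9], and neural tangent models have been analyzed past it [10]. In both cases the features are not learned. Exact results for quadratic networks use a convex reformulation available at large width [11]. Benign overfitting has been proved for ReLU-type networks in dimension at least proportional to the sample size [12, 13] and in the kernel regime [14]. Closest to our setting, Montanari and Urbani [15] study gradient flow without dropout in the same scaling, mainly through a non-rigorous dynamical mean-field analysis of a Gaussian surrogate.

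Here we determine the order of the test error before, at and after the peak, for the minimizers of the dropout loss of an actual ReLU network. The width constraint is active, so the problem is not convex. To our knowledge, matching upper and lower bounds were not available in this regime.

Section 2 defines the model and states the theorem. Sections 3.1 and 3.2 bound from above and from below how well a network can fit noise. Section 3.3 deduces the order parameters of the minimizers. Sections 3.4 and 3.5 prove the two bounds on the test error. Section 4 discusses what remains open, and the appendices prove two lemmas.

## 2 Model and summary of the main results

### 2.1 Model definition

We use the teacher-student setting of Ref. [6], with activation $g(t)=\max(t,0)$ and a trained readout. The inputs $x_1,\dots,x_n$ are independent $\mathcal N(0,I_N)$ vectors, and

$$y_\mu=\phi^*(x_\mu)+\sigma\zeta_\mu,\qquad \phi^*(x)=\sum_{j=1}^M v_j^*\,g\!\left(\frac{w_j^*\cdot x}{\sqrt N}\right).$$

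The number $M$ is fixed and $\sum_j|v_j^*||w_j^*|/\sqrt N$ is bounded. The $\zeta_\mu$ are i.i.d., independent of the inputs, and have a fixed symmetric law of unit variance. We consider **partial corruption**, meaning $\mathbb P(\zeta=0)>0$, and **Gaussian noise**.

The student has $K$ hidden units with independent masks $\sigma_i\sim\mathrm{Bernoulli}(r)$. Its outputs at training and testing time are

$$\phi(x)=\sum_{i=1}^K\sigma_iv_i\,g\!\left(\frac{w_i\cdot x}{\sqrt N}\right),\qquad \phi_f(x)=r\sum_{i=1}^Kv_i\,g\!\left(\frac{w_i\cdot x}{\sqrt N}\right).$$

Offline dropout training is stochastic gradient descent on

$$\epsilon_t=\frac1{2n}\sum_{\mu=1}^n\mathbb E_{\rm masks}\big[y_\mu-\phi(x_\mu)\big]^2 .$$

We study the minimizers of $\epsilon_t$ over all $v_i$ and $w_i$, with no constraint and no other regularizer. With $\alpha=n/N$, we take $N\to\infty$ at fixed $r$ and $\sigma$, and assume

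$$\alpha\to\infty,\qquad \alpha/N\to0,\qquad KN/n\to k\in(0,\infty).\tag{1}$$

Thus $k$ is the number of parameters per example. The ratio $\alpha$ may diverge arbitrarily slowly.

We follow three observables:

$$\epsilon_1=\mathbb E_x|\phi_f(x)-\phi^*(x)|,\qquad p=\frac1{\sigma n}\sum_\mu\zeta_\mu\big[\phi_f(x_\mu)-\phi^*(x_\mu)\big],\qquad \mathcal V=\mathbb E_x\mathrm{Var}_{\rm masks}\,\phi(x).$$

They are the test error, the memorized fraction of the noise, and the dropout variance on a fresh input.

### 2.2 Summary of the main results

Let $E_0=2\Gamma(3/4)/\Gamma(1/4)\approx0.676$, and define

$$\nu=\frac{1-r}{r},\qquad \tau=\frac{E_0^2k}{\nu},\qquad m=\frac{\tau}{1+\tau},\qquad \Delta=\frac{m}{E_0\sqrt k}=\frac{E_0\,r\sqrt k}{1-r+E_0^2\,rk}.$$

Equivalently, $\Delta^2=m^2/(\nu\tau)=m(1-m)/\nu$.

**Theorem.** *Fix $r_0<1$ and the law of $\zeta$. There are constants $c,C>0$, depending only on these, with the following property. For every $k>0$, $r\in(0,r_0]$ and $\sigma>0$, with probability tending to one in the limit (1), every minimizer of $\epsilon_t$ satisfies:*

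1. *$\epsilon_1\ge c\,\sigma\Delta$.*
2. *$\epsilon_1\le C\sigma\Delta$ under partial corruption, and $\epsilon_1\le C\sigma\Delta\,(1+k)^{1/6}$ for Gaussian noise.*
3. *$p\ge cm$ and $|p-m|\le C\sqrt r\,m(1-m)$.*
4. *$c\,\sigma^2m(1-m)\le\mathcal V\le C\sigma^2m(1-m)$.*

*The same holds for all students whose loss is within $\delta_N$ of the minimum, for any given sequence $\delta_N\to0$.*

The main consequences are as follows. Two-sided statements about $\epsilon_1$ refer to partial corruption.

- **Interpolation peak.** The error grows like $\sigma r\sqrt k$ for $rk\ll1$, has order $\sigma\sqrt r$ at $rk\asymp1$, and decays like $\sigma/\sqrt k$ afterwards. The peak is located by the number of *active* parameters. A peak is also established for Gaussian noise, since the upper bound vanishes as $k\to0$ and as $k\to\infty$.

- **Memorization.** Dropout prevents memorization only when $rk\ll1$. For $rk\gg1$ almost all the noise is fitted, and the order of the test error no longer depends on $r$. The formula $p\approx m$ becomes exact as $r\to0$ or $rk\to\infty$.

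- **Size of the ensemble.** At a fixed mean number $rK$ of active units, the error is proportional to $\sqrt r$ up to constants. This is the gain from averaging about $1/r$ independent predictors, although there are exponentially many masks.

- **Decorrelation.** The proof shows that the error has the order of the root of the summed squared amplitudes of the units, as for independent contributions. The sum of the amplitudes is larger by a factor of order $\sqrt K$. This is an offline counterpart of the mechanism found in Ref. [6].

- **Dropout variance as an error bar.** Parts 1, 2 and 4 give $\epsilon_1^2\asymp\frac r{1-r}\mathcal V$. In this model, the Monte Carlo dropout variance [16] has the right order on average once it is multiplied by $r/(1-r)$.

The lower bound also applies to the quadratic generalization error of Ref. [6], which is at least $\epsilon_1^2/2$. The upper bounds are proved for $\epsilon_1$ only.

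## 3 Results

By rescaling the readouts we may take $\sigma=1$. We write $\langle u,v\rangle_n=n^{-1}\sum_\mu u_\mu v_\mu$, with norm $\|\cdot\|_n$, and identify a function with its values on the training inputs. Products of vectors in $\mathbb R^n$ are entrywise. The letter $Z$ denotes a standard Gaussian, and $\omega_\mu$ are independent random signs.

"W.h.p." means with probability tending to one. A term $o(1)$ vanishes in probability, uniformly over the networks considered, at a rate that may depend on all fixed parameters. The constants $c,C$ never depend on $k$ or $r$.

We use symmetrization, contraction, bounded differences and Gaussian concentration in their standard forms [17]. We also use the following form of Dudley's bound. If a centered process $H$ on the unit sphere of $\mathbb R^N$ has sub-Gaussian values of scale $s$ and increments of scale $s|\theta-\theta'|$, then for $\rho\le 1$

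$$\mathbb E\sup|H|\le Cs\sqrt N,\qquad \mathbb E\sup_{|\theta-\theta'|\le\rho}|H(\theta)-H(\theta')|\le Cs\rho\sqrt{N\log(3/\rho)}.\tag{2}$$

### 3.1 Capacity to fit noise

Put $h=\sqrt2\,g$ and $h_\theta(x)=h(\theta\cdot x)$ for unit vectors $\theta$, so that $\mathbb E h_\theta^2=1$. By homogeneity, $\phi_f=\sum_ia_ih_{\theta_i}$ for some $a\in\mathbb R^K$. With $e=\phi_f-\phi^*$, averaging over the masks gives

$$2\epsilon_t=\|e-\zeta\|_n^2+\nu\sum_ia_i^2\|h_{\theta_i}\|_n^2,\qquad \mathcal V=\nu|a|^2.\tag{3}$$

Decompose $h(t)=1/\sqrt\pi+t/\sqrt2+\psi(t)$, where $\psi(t)=|t|/\sqrt2-1/\sqrt\pi$. The covariance of $\psi(\theta\cdot x)$ and $\psi(\theta'\cdot x)$ is $\xi(\theta\cdot\theta')$, where

$$\xi(q)=\frac{\sqrt{1-q^2}+q\arcsin q-1}{\pi},\qquad \xi''(q)=\frac1{\pi\sqrt{1-q^2}},\qquad \int_0^1\sqrt{\xi''(q)}\,dq=E_0.$$

For any finite network $f=\sum_jc_jh_{\theta_j}$, given with its list of units, set

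$$\beta(f)=\frac{E_0}{\sqrt\alpha}\sum_j|c_j|.$$

Let $\ell_f=\sum_jc_j(1/\sqrt\pi+\theta_j\cdot x/\sqrt2)$ be its affine part. Let $\mathcal E_L$ be the set of networks with $\beta(f)\le L$ and $\|\ell_f\|_{L^2}\le L$.

**Lemma 1.** *Fix $L$.*

*(a) We have $\sup_\theta|\|h_\theta\|_n^2-1|=o(1)$. W.h.p., every network with $\beta(f)\le L$ and $\|f\|_n\le L$ lies in $\mathcal E_{CL}$.*

*(b) Let $u_\mu$ be i.i.d. and independent of the inputs, with a fixed centered law of standard deviation $\bar u$. Then*

$$\mathbb E\sup_{f\in\mathcal E_L}\big[\langle u,f\rangle_n-\bar u\,\beta(f)\big]\to0 .$$

The supremum in (b) is nonnegative, so it is also $o(1)$. Part (a) and Eq. (3) imply that minimizers exist w.h.p. Appendix A derives the lemma from the ground-state energy of a spherical spin glass.

### 3.2 Fitting noise at finite width

We next construct a student of width $K$ that nearly saturates Lemma 1. Finitely many units create noise of their own, which must also be fitted. The cost of doing so will set the order of the test error. Define

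$$A(q)=\frac1{E_0}\int_0^q\sqrt{\xi''(s)}\,ds,\qquad C_1=\int_0^1\frac{dq}{1-A(q)}.$$

The constant $C_1$ is finite because $1-A(q)\ge c(1-q)^{3/4}$, a consequence of the kink of the ReLU.

**Proposition 1.** *For every fixed $b\in(0,1)$,*

$$\min2\epsilon_t\le\Big(1-b+\frac{C_1b^2}{\nu\tau}\Big)^2+\frac{b^2}{\tau}+o(1).$$

All weights will grow from the origin along directions of favorable curvature. This idea is due to Subag [18], and was applied to Gaussian systems of equations in Ref. [19]. We implement it as a controlled diffusion.

Let $\bar x_\mu=\sqrt N x_\mu/|x_\mu|$, and let $\bar X$ be the matrix with these rows. For $c_0\in(0,1)$, let $\mathcal S$ be the set of symmetric matrices with $0\preceq S\preceq I/(c_0N)$ and $\operatorname{tr}S=1$. Define

$$Q(S)_\mu=\bar x_\mu^{\top}S\bar x_\mu-1,\qquad \Lambda(d)=\sqrt\alpha\,\max_{S\in\mathcal S}\langle d,Q(S)\rangle_n .$$

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $c_0$ such that, for each fixed $T$, the following holds w.h.p. First, $\|\bar X\|_{\rm op}^2\le4n$, and $\|Q(S)\|_n\le2/\sqrt{c_0\alpha}$ on $\mathcal S$. Second,*

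$$\Lambda(d)\ge2(1-\varepsilon)\|d\mathbf 1_I\|_n-o(1),$$

*uniformly over all $d$ with $\|d\|_n\le T$ and all index sets $I$ on which $|d_\mu|\le T$.*

The proof is in Appendix B.

**Proof of Proposition 1.** Represent $\phi^*$ exactly with $\lfloor\sqrt K\rfloor$ equal copies of each teacher unit. This uses $o(K)$ units and adds $o(1)$ to the penalty in Eq. (3). It remains to fit $\zeta$ with an even number $K_1=K-o(K)$ of units. Since $\max_\mu||x_\mu|/\sqrt N-1|=o(1)$, homogeneity lets us work with the inputs $\bar x_\mu$.

Fix $\varepsilon$ and condition on the data. Expectations in this proof are over the Brownian motions introduced below, and constants in $O(\cdot)$ may depend on $\varepsilon,b,k$. Put

$$a_0=\frac{b\sqrt\alpha}{(1-\varepsilon)E_0K_1},\qquad \gamma^2=\lim K_1a_0^2=\frac{b^2}{(1-\varepsilon)^2\nu\tau}.$$

Let $\Psi(t,q)=\mathbb E\,h(t+\sqrt{1-q}\,Z)$, with primes denoting derivatives in $t$. It solves the backward heat equation, and $|\Psi'|\le\sqrt2$. The function $\Psi''(\cdot,q)$ is $\sqrt2$ times the density of $\mathcal N(0,1-q)$. A Gaussian integral gives $\mathbb E\,\Psi''(\sqrt qZ,q)^2=\xi''(q)$.

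For $q\in[0,1]$, let $dw_i=S_i^{1/2}dB_i$ with $w_i(0)=0$. Here the $B_i$ are independent Brownian motions in $\mathbb R^N$ and the $S_i\in\mathcal S$ are adapted controls. Write $t_i=\bar Xw_i$ and

$$f_q=a_0\sum_{i=1}^{K_1}(-1)^i\,\Psi(t_i,q)\in\mathbb R^n.$$

Then $f_0=0$, and $f_1$ is the output of a ReLU network with $K_1$ units. Itô's formula gives $df=v\,dq+d\mathcal M$, where

$$v=\frac{a_0}2\sum_i(-1)^i\Psi''(t_i,q)\,Q(S_i),\qquad d\mathcal M=a_0\sum_i(-1)^i\Psi'(t_i,q)\,dt_i .\tag{4}$$

For $q>1-\varepsilon$ we take $S_i=I/N$, so that $v=0$. In Steps 1–3, $q\le1-\varepsilon$.

*Step 1: the units see nearly independent fields.* Put

$$Y_i=\Psi''(t_i,q)^2-\xi''(q),\qquad \Theta=K_1^{-2}\sum_{i,j}\langle Y_i,Y_j\rangle_n^2 .$$

We claim that $\mathbb E\Theta\to0$, uniformly in $q$ and in the controls.

For $s\le q$, let $\chi(t,s)=\mathbb E\,\Psi''(t+\sqrt{q-s}\,Z,q)^2-\xi''(q)$. This function and its first two derivatives in $t$ are bounded. It solves the backward heat equation, and $\chi(0,0)=0$. For $i\ne j$, the process $\langle\chi(t_i(s),s),\chi(t_j(s),s)\rangle_n$ starts at $0$ and ends at $\langle Y_i,Y_j\rangle_n$.

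The processes $t_i$ and $t_j$ have no cross-variation, so the drift is $O(\|Q(S_i)\|_n+\|Q(S_j)\|_n)=O(\alpha^{-1/2})$. The quadratic variation is $O(\|\bar X\|_{\rm op}^2/(nN))=O(1/N)$. The terms with $i=j$ contribute $O(1/K_1)$ to $\Theta$. This proves the claim.

*Step 2: the attainable drifts.* Let $\mathcal D$ be the compact convex set of drifts $v$ in Eq. (4), as the $S_i$ range over $\mathcal S$. Take any $u$ with $\|u\|_n=1$, and let $I=\{\mu:|u_\mu|\le T\}$. Then

$$\|u\mathbf 1_I\Psi''(t_i,q)\|_n^2=\xi''(q)\|u\mathbf 1_I\|_n^2+\langle u^2\mathbf 1_I,Y_i\rangle_n .$$

Bounding the operator norm of the Gram matrix of the $Y_i$ by its Frobenius norm gives $K_1^{-1}\sum_i\langle u^2\mathbf 1_I,Y_i\rangle_n^2\le T^2\sqrt\Theta$. Applying Lemma 2 to each $d=(-1)^iu\Psi''(t_i,q)$ therefore yields

$$\max_{v\in\mathcal D}\langle u,v\rangle_n\ge bA'(q)\|u\mathbf 1_I\|_n-O(T^{1/2}\Theta^{1/8})-o(1).$$

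Since $|I^c|\le n/T^2$, convex separation shows that every $v^*\in\mathbb R^n$ satisfies

$$\operatorname{dist}_n(v^*,\mathcal D)\le\big(\|v^*\|_n-bA'(q)\big)_++\max_{|J|\le n/T^2}\|v^*\mathbf 1_J\|_n+O(T^{1/2}\Theta^{1/8})+o(1).\tag{5}$$

*Step 3: feedback.* Define the deterministic functions

$$\bar R(q)=1-bA(q)+\gamma^2\int_0^q\frac{ds}{1-bA(s)},\qquad \kappa=\frac{bA'}{\bar R}.$$

Because $\bar R\ge1-bA>0$, we have $(\bar R^2)'\ge-2\kappa\bar R^2+2\gamma^2$. Let $R\in\mathbb R^n$ solve

$$dR=-\kappa R\,dq-d\mathcal M,\qquad R(0)=\zeta .$$

Choose the controls to minimize $\|v-\kappa R\|_n^2+K_1^{-1}\sum_i\|S_i\|_F^2$. The second term is $O(1/N)$. It makes the minimizer unique, and hence continuous in the state. The system for $(w_i,R)$ then has continuous coefficients of linear growth, so it has a weak solution.

Since $\Psi'^2\le2$ and $\|Q(S_i)\|_n=o(1)$, the drift of $\|R\|_n^2$ is at most $-2\kappa\|R\|_n^2+2\gamma^2+o(1)$. Its martingale part has quadratic variation rate $O(\|R\|_n^2/N)$. Comparison with $\bar R^2$ gives $\mathbb E(\|R\|_n-\bar R)_+\to0$.

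Moreover, $R_\mu$ is the sum of $\exp(-\int_0^q\kappa)\,\zeta_\mu$ and a stochastic integral. That integral has bounded quadratic variation, because $\bar x_\mu^\top S_i\bar x_\mu\le1/c_0$. Its fourth moment is therefore bounded, and

$$\mathbb E\max_{|J|\le n/T^2}\|R\mathbf 1_J\|_n\le\max_{|J|\le n/T^2}\|\zeta\mathbf 1_J\|_n+O(T^{-1/2}).$$

The right side vanishes as $N\to\infty$ and then $T\to\infty$, by the law of large numbers. Taking $v^*=\kappa R$ in Eq. (5), we conclude that $\mathbb E\|v-\kappa R\|_n\to0$ uniformly in $q$.

*Step 4: conclusion.* We have $\zeta-f_q-R(q)=\int_0^q(\kappa R-v)\,ds$. Hence $\|\zeta-f_{1-\varepsilon}\|_n\le\bar R(1-\varepsilon)+o(1)$. On the last interval, $\mathbb E\|f_1-f_{1-\varepsilon}\|_n^2\le2\gamma^2\varepsilon+o(1)$. Each $|w_i(1)|^2$ has mean $1$ and variance $O(1/N)$, so by Lemma 1(a) the penalty is $\nu\gamma^2+o(1)$.

By Markov's inequality, some realization satisfies

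$$2\epsilon_t\le\big(\bar R(1-\varepsilon)+3\gamma\sqrt\varepsilon\big)^2+\nu\gamma^2+o(1).$$

Letting $\varepsilon\to0$ and using $1-bA\ge1-A$ completes the proof. ∎

### 3.3 Order parameters of the minimizers

Consider a student whose loss is within $o(1)$ of the minimum. Copying the teacher gives $2\epsilon_t\le1+o(1)$. Hence w.h.p. $\|e\|_n\le3$ and $\nu|a|^2\le2$.

Write $\beta=\beta(e)$ and $s=\|e-p\zeta\|_n$, and recall that $p=\langle\zeta,e\rangle_n$. The teacher units contribute $o(1)$ to $\beta$. Cauchy–Schwarz and then Lemma 1 give

$$\beta^2\le\tau\nu|a|^2+o(1),\qquad |p|\le\beta+o(1).\tag{6}$$

In particular, $e\in\mathcal E_L$ for a fixed $L$.

Using the identity $(1-p)^2+p^2/\tau=1-m+(p-m)^2/m$, Eq. (3) becomes

$$2\epsilon_t=1-m+\frac{(p-m)^2}m+s^2+\Big(\nu|a|^2-\frac{p^2}\tau\Big)+o(1).$$

Proposition 1 with $b=m$ bounds this by $1-m+2C_1(1-m)\Delta^2+C_1^2\Delta^4+o(1)$. Since $1/\nu\le Cr$, we have $\Delta^2\le Cr\,m(1-m)$. Therefore

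$$\frac{(p-m)^2}m+s^2+\Big(\nu|a|^2-\frac{p^2}\tau\Big)\le C(1-m)\Delta^2+o(1).\tag{7}$$

By Eq. (6), all three terms on the left are at least $-o(1)$. The first gives $|p-m|\le C\sqrt r\,m(1-m)$ w.h.p., and so $p\le Cm$.

For the lower bound on $p$, take $b=c_1m$ in Proposition 1, with $c_1$ small depending on $r_0$. Since $m\le\tau$, we can ensure $C_1b^2/(\nu\tau)\le b/2$ and $b^2/\tau\le b/4$. Then

$$1-2p\le2\epsilon_t+o(1)\le1-b/4+o(1),$$

so $p\ge cm$ w.h.p. This proves part 3.

It follows that $p^2/\tau\asymp m^2/\tau=\nu\Delta^2$. The third term in Eq. (7) then gives $|a|^2\asymp\Delta^2$, which is part 4.

Finally, Eqs. (6) and (7) give $\beta^2-p^2\le Cm\Delta^2$ w.h.p., and $\beta+p\ge cm$. We record that w.h.p.

$$cm\le p\le Cm,\qquad \beta\le Cm,\qquad \beta-p\le C\Delta^2,\qquad s\le C\Delta.\tag{8}$$

### 3.4 Upper bound on the test error

For Gaussian linear regression, test errors can be bounded by pairing a sharp capacity estimate with a matching construction [20]. That argument needs Gaussian features. We use instead the examples with little noise as a validation set. By Eq. (8), the student spends nearly all its capacity on the other examples, so it cannot overfit these.

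Fix $\delta\ge0$ with $P_\delta=\mathbb P(|\zeta|\le\delta)>0$. Let

$$J=\{\mu:|\zeta_\mu|\le\delta\},\qquad \lambda=\delta+\Delta/\sqrt{P_\delta},\qquad u=\zeta\mathbf 1_{J^c}+2\lambda\omega\mathbf 1_J .$$

The entries of $u$ are i.i.d. and centered, with standard deviation $\bar u\le1+2\lambda^2P_\delta$. Consider the nonnegative variable

$$W=\sup_{f\in\mathcal E_L}\Big\{\lambda\Big(\frac{|J|}n\,\mathbb E_x|f|-\langle\mathbf 1_J,|f|\rangle_n\Big)+\langle\zeta\mathbf 1_{J^c},f\rangle_n-\bar u\,\beta(f)\Big\}.$$

Condition on $\zeta$ and on the inputs outside $J$. The last two terms become a deterministic offset, and the inputs in $J$ remain independent Gaussians.

Symmetrize, splitting the offset equally between the sample and its independent copy. This replaces the first term by $2\lambda\langle\omega\mathbf 1_J,|f|\rangle_n$. The contraction principle, which allows an arbitrary offset, then removes the absolute value. By Lemma 1(b),

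$$\mathbb EW\le\mathbb E\sup_{f\in\mathcal E_L}\big[\langle u,f\rangle_n-\bar u\,\beta(f)\big]\to0 .$$

Thus $W=o(1)$. We now take $f=e$ and use

$$\langle\zeta\mathbf 1_{J^c},e\rangle_n\ge p-\delta\langle\mathbf 1_J,|e|\rangle_n,\qquad \langle\mathbf 1_J,|e|\rangle_n\le p\,\delta P_\delta+s\sqrt{P_\delta}+o(1).$$

Since $\delta\le\lambda$, we obtain

$$\frac{|J|}n\,\epsilon_1\le2\big(p\,\delta P_\delta+s\sqrt{P_\delta}\big)+\frac{\beta-p}\lambda+2\lambda P_\delta\,\beta+o(1).$$

Inserting Eq. (8), $|J|/n\to P_\delta$ and $m=E_0\sqrt k\,\Delta$ gives, w.h.p.,

$$\epsilon_1\le C\Delta\big(\delta\sqrt k+P_\delta^{-1/2}\big).$$

Under partial corruption take $\delta=0$. For Gaussian noise take $\delta=(1+k)^{-1/3}$, for which $P_\delta\ge c\delta$. This proves part 2.

### 3.5 Lower bound on the test error

It remains to exclude that the units cancel on fresh inputs while adding up on the training set. Trade-offs of this kind are known for linear predictors [21], and for the Lipschitz constant of nonlinear ones [22]. We need one for the test error of a network, with no logarithmic loss.

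**Proposition 2.** *For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and the law of $\zeta$, with the following property. Fix any $b,k>0$. W.h.p., every network $f=\sum_ic_ih_{\theta_i}$ with $K'=K+M$ units and*

$$\sum_i|c_i|\le b\sqrt\alpha,\qquad \mathbb E_x|f|\le\eta b/\sqrt k,\qquad \|f\|_n\le3\tag{9}$$

*satisfies $\langle\zeta,f\rangle_n\le\varepsilon b$.*

This implies part 1. By Eq. (8), the network $e$ satisfies the first condition with $b=C'm$, and it has $\langle\zeta,e\rangle_n\ge cm$. It also satisfies the third condition. For $\varepsilon<c/C'$ it must violate the second, so $\epsilon_1\ge\eta C'm/\sqrt k=\eta C'E_0\Delta$.

A small $L^1$ norm gives no useful tail bound by itself. We will show that, after conditioning on $o(\alpha)$ directions, a network has nearly Gaussian tails. The tool is the following variant of the inequalities in Refs. [23, 24].

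**Lemma 3.** *Let $F$ be a smooth centered function of a standard Gaussian vector, with $2\sup|\nabla F|\cdot\sup\|\nabla^2F\|_{\rm op}\le\vartheta$ for some $\vartheta>0$. Then, for all real $\lambda$,*

$$\log\mathbb E\exp(\lambda F)\le C\lambda^2\big((\mathbb E|F|)^2+\vartheta\big)+\lambda^4\vartheta^2/2 .$$

**Proof.** With $z'$ an independent standard Gaussian vector, let

$$\Gamma_F(z)=\int_0^1\nabla F(z)\cdot\mathbb E_{z'}\nabla F\big(sz+\sqrt{1-s^2}\,z'\big)\,ds .$$

This function is $\vartheta$-Lipschitz. Let $\varphi(\lambda)=\log\mathbb E\exp(\lambda F)$ for $\lambda\ge0$, and let $\mathbb E_\lambda$ be the expectation tilted by $\exp(\lambda F)$. The Gaussian covariance identity gives $\mathbb E\Gamma_F=\mathbb EF^2=:V_F$ and $\varphi'=\lambda\,\mathbb E_\lambda\Gamma_F$.

The tilted law has relative entropy $\lambda\varphi'-\varphi\le\lambda\varphi'$. Gaussian concentration and the entropy inequality give $\mathbb E_\lambda\Gamma_F\le V_F+\vartheta\sqrt{2\lambda\varphi'}$. Hence $\varphi'\le\lambda V_F+\varphi'/2+\lambda^3\vartheta^2$, and

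$$\varphi(\lambda)\le\lambda^2V_F+\lambda^4\vartheta^2/2 .$$

The same holds for $-F$. Taking $\lambda=(V_F+\vartheta)^{-1/2}$ shows that $\|F\|_4^2\le C(V_F+\vartheta)$. Hölder's inequality $V_F\le\|F\|_1^{2/3}\|F\|_4^{4/3}$ then gives $V_F\le C(\|F\|_1^2+\vartheta)$. ∎

**Proof of Proposition 2.** Let $\rho\in(0,1/2)$ be chosen later. Put

$$\eta=\rho^3,\qquad B=b\sqrt\alpha,\qquad D=\lceil B^{3/2}\rceil .$$

For large $N$ we have $D<K'<N$. Call a network *admissible* if it meets the first two conditions in Eq. (9). This notion does not depend on the data.

*Step 1: cells.* Write $\theta_i=Oo_i$, where $O$ is an $N\times K'$ matrix with orthonormal columns and $o_i\in\mathbb R^{K'}$ is a unit vector. Choose $O$ so that $\sum_i|c_i|o_io_i^\top$ is diagonal with decreasing entries. Its trace is at most $B$, so all entries after the first $D$ are at most $B^{-1/2}$. Split $O=(U,V)$ after the $D$-th column.

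Partition the admissible networks into cells within which

$$\sum_i|c_i-c_i'|\le1,\qquad \max_i|o_i-o_i'|\le\rho,\qquad \|U-U'\|_{\rm op}\le\rho .$$

No condition is placed on $V$. By volume counting and Eq. (1), the number of cells can be taken to be at most

$$(CB)^{K'}(C/\rho)^{K'^2+ND}=\exp(o(n)).$$

We claim that, uniformly over the cells,

$$\mathbb E\sup_{f\in\rm cell}\langle\omega,f\rangle_n\le Cb\rho\sqrt{\log(3/\rho)}+o(1).\tag{10}$$

*Step 2: reduction to rotations of one function.* Fix a member of the cell, with data $c^\circ,o^\circ,U^\circ$. Let $\mathcal N$ be a $\rho$-net, in operator norm, of the matrices $V'$ for which $(U^\circ,V')$ has orthonormal columns. We can take $\log|\mathcal N|\le NK'\log(3/\rho)$.

The matrix $V$ of any member of the cell is within $C\rho$ of $\mathcal N$. To see this, note that $\|U^{\circ\top}V\|_{\rm op}\le\rho$, project $V$ away from $U^\circ$, and take its polar factor.

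Define a smoothed activation and a function on $\mathbb R^D\times\mathbb R^{K'-D}$ by

$$\tilde h(t)=\mathbb E\,h\big(\sqrt{1-\rho^2}\,t+\rho Z\big),\qquad G(t,z)=\sum_ic_i^\circ\,\tilde h\big(o_i^\circ\cdot(t,z)\big).$$

Both $h(\theta\cdot x)$ and $\tilde h(\theta\cdot x)$ belong to the family $\mathbb E_Zh(w\cdot x+w_0Z)$, indexed by unit vectors $(w,w_0)$. Replacing $f$ by $G(U^{\circ\top}x,V'^\top x)$, with $V'$ the nearest point of $\mathcal N$, moves the index of each unit by at most $C\rho$. It changes the coefficients by at most $1$ in total.

Apply Eq. (2) to the correlations of this family with $\omega$, which have scale $C/\sqrt n$. The replacement costs at most $Cb\rho\sqrt{\log(3/\rho)}+o(1)$ in Eq. (10). It remains to bound

$$\mathbb E\max_{V'\in\mathcal N}\big\langle\omega,G(U^{\circ\top}x,V'^\top x)\big\rangle_n .$$

*Step 3: conditional tails.* For each $V'$, the pair $(t,z)=(U^{\circ\top}x,V'^\top x)$ is standard Gaussian. The function $G$ is an Ornstein–Uhlenbeck average of an admissible network, so $\mathbb E|G|\le\rho^3b/\sqrt k$. Call $t$ *good* if $\mathbb E_z|G(t,z)|\le\rho b/\sqrt k$, and *bad* otherwise. Then $\mathbb P(\text{bad})\le\rho^2$.

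The bad examples contribute at most $B\,\mathbb E\sup_\theta|\langle\omega\mathbf 1_{\rm bad},\tilde h(\theta\cdot x)\rangle_n|$. By contraction, this is at most

$$\frac{CB}{\sqrt n}\Big(1+\sqrt{\mathbb E[\mathbf 1_{\rm bad}|x|^2]}\Big)\le Cb\rho+o(1),$$

since $\mathbb E[\mathbf 1_{\rm bad}|x|^2]\le N\rho^2+\sqrt{2N}$.

On the good examples, write $G=\mathbb E_zG+F_t(z)$. The first part does not depend on $V'$ and contributes zero in expectation. For the second, we use $|\tilde h'|\le\sqrt2$, $|\tilde h''|\le C/\rho$ and the choice of $D$. Together with Cauchy–Schwarz, they give

$$|\nabla F_t|\le\sqrt{2B\cdot B^{-1/2}},\qquad \|\nabla^2F_t\|_{\rm op}\le CB^{-1/2}/\rho .$$

Lemma 3 thus applies with $\vartheta=CB^{-1/4}/\rho\to0$. For fixed $\lambda>0$,

$$\log\mathbb E\exp\big(\lambda\omega_\mu\mathbf 1_{\rm good}F_t(z)\big)\le C\lambda^2\rho^2b^2/k+o(1).$$

By the exponential maximal inequality, the good examples contribute at most

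$$\frac{k\log(3/\rho)}\lambda+\frac{C\lambda\rho^2b^2}k+o(1).$$

Optimizing over $\lambda$ cancels $k$ and proves Eq. (10).

*Step 4: union over the cells.* Choose $T$ so that $\bar\zeta=\zeta\mathbf 1_{|\zeta|\le T}$ satisfies $\|\zeta-\bar\zeta\|_{L^2}\le\varepsilon/4$. By Lemma 1, every network satisfying Eq. (9) has $\langle\zeta-\bar\zeta,f\rangle_n\le\varepsilon b/4+o(1)$.

Let $[f]$ be $f$ clipped to $[-L',L']$, with $L'=36T/(\varepsilon b)$. Then

$$\langle\bar\zeta,f-[f]\rangle_n\le T\|f\|_n^2/L'\le\varepsilon b/4 .$$

By symmetry of $\bar\zeta$ and contraction, $\mathbb E\sup_{\rm cell}\langle\bar\zeta,[f]\rangle_n$ is at most $T$ times the left side of Eq. (10). Choose $\rho$, depending only on $\varepsilon$ and $T$, so that this is at most $\varepsilon b/4+o(1)$.

Changing one example changes this supremum by at most $2TL'/n$. It therefore exceeds its mean by $\varepsilon b/8$ with probability exponentially small in $n$. A union bound over the $\exp(o(n))$ cells proves the proposition, and with it the theorem. ∎

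## 4 Conclusions

We have determined the order of the test error of a fully trained two-layer network with dropout, when parameters and examples are comparable in number. The number of active parameters controls how much noise is memorized. The total number controls the damage, through the relation $\epsilon_1\asymp\sigma p\sqrt{n/(KN)}$. Together these produce a peak of height $\sigma\sqrt r$ at $rKN\asymp n$.

Several questions remain open. For Gaussian noise our bounds match only at bounded $k$, and we expect the factor $(1+k)^{1/6}$ to be unnecessary. We do not obtain exact constants for the error or an upper bound on its mean square, and the constants deteriorate as $r\to1$. Finally, the theorem concerns minimizers and near-minimizers. Whether stochastic gradient descent reaches them is a separate problem, for which the dynamical approach of Ref. [15] is a natural starting point.

## Appendix A. Proof of Lemma 1

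**(a)** Let $\ell$ range over affine functions of unit $L^2$ norm. The families $h_\theta^2$, $\ell^2$ and $\ell\,\psi(\theta\cdot x)$ have expectations $1$, $1$ and $0$. Their increments are sub-exponential and Lipschitz in $O(N)$ bounded parameters. Chaining with Bernstein's inequality [25] shows that w.h.p. all their empirical means are within $C/\sqrt\alpha$ of these values. Consequently

$$\tfrac12\|\ell_f\|_{L^2}^2\le\langle\ell_f,f\rangle_n-\langle\ell_f,f-\ell_f\rangle_n\le C\|\ell_f\|_{L^2}\big(\|f\|_n+\beta(f)\big).$$

**(b)** The affine parts contribute at most $L\bar u\sqrt{(N+1)/n}\to0$ in expectation. For deterministic $d\in\mathbb R^n$, put $H_d(\theta)=\sqrt\alpha\,\langle d,\psi(\theta\cdot x)\rangle_n$. We must show that $\mathbb E(\sup|H_u|-E_0\bar u)_+\to0$.

The process $H_d$ satisfies Eq. (2) with $s=C\|d\|_n/\sqrt N$. Also, $\sup|H_d|$ is Lipschitz in the inputs with constant $\|d\|_n/\sqrt N$, so it concentrates. After conditioning on $u$ and truncating it, it therefore suffices to prove

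$$\mathbb E\sup|H_d|\le E_0\|d\|_n+o(1)\quad\text{uniformly over }\max_\mu|d_\mu|\le T.\tag{11}$$

Restrict $\pm H_d$ to a $\rho$-net, and replace the maximum by $\Phi(z)=\lambda^{-1}\log\sum_j\exp(\lambda z_j)$ with $\lambda=\lambda_0N$. The two errors are at most $CT\rho\sqrt{\log(3/\rho)}$ and $C\log(3/\rho)/\lambda_0$. Both can be made arbitrarily small.

Following Lindeberg's method [26], replace the summands $X=\pm d_\mu\psi(\theta\cdot x_\mu)/\sqrt{nN}$, one at a time, by Gaussian vectors with the same covariance. Let $\langle\cdot\rangle$ be the Gibbs average at $z$, the sum of the other summands. By Jensen's inequality, for $t\in[0,1]$,

$$|\partial_t^3\Phi(z+tX)|\le8\lambda^2\big\langle|X|^3\exp(t\lambda X)\big\rangle\big\langle\exp(-t\lambda X)\big\rangle .$$

Here $X$ is independent of $z$, and each coordinate of $\lambda X$ is sub-Gaussian with scale $O(\alpha^{-1/2})$. The expectation of the right side is thus $O(N^2(nN)^{-3/2})$, and the same holds for the Gaussian replacement. The total error is $O(\alpha^{-1/2})$.

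We are left with the maximum of $\pm\|d\|_n\mathcal G(\theta)/\sqrt N$, where $\mathcal G$ is Gaussian with covariance $\xi(\theta\cdot\theta')$. By concentration, the choice of sign costs $o(1)$.

The Taylor coefficients of $\xi$ are nonnegative, and those of order $0$ and $1$ vanish. Let $\xi_j$ be its truncation at degree $j$. By the Sudakov–Fernique inequality, the part of $\mathcal G/\sqrt N$ with covariance $\xi-\xi_j$ has expected maximum at most $\sqrt{\xi'(1)-\xi_j'(1)}$. This vanishes as $j\to\infty$.

For the part with covariance $\xi_j$, Theorem 1 of Chen and Sen [27], at zero external field, states that the normalized expected maximum converges to

$$\min_\varphi\ \frac12\int_0^1\Big(\xi_j''(q)\,\varphi(q)+\frac1{\varphi(q)}\Big)dq .$$

The minimum is over continuous, positive, concave and nonincreasing functions on $[0,1]$. The function $\varphi(q)=\sqrt\pi(1-q^2)^{1/4}+\varepsilon$ is of this kind. Since $\xi_j''\le\xi''$, it gives a value at most $E_0+\varepsilon\xi'(1)/2$. This proves Eq. (11). ∎

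## Appendix B. Proof of Lemma 2

The bound on $\|\bar X\|_{\rm op}$ follows from the usual one for Gaussian matrices. Put $\mathcal A(d)=\sum_\mu d_\mu(\bar x_\mu\bar x_\mu^\top-I)$, so that

$$\Lambda(d)=\frac1{\sqrt{nN}}\max_{S\in\mathcal S}\operatorname{tr}\big(\mathcal A(d)S\big).$$

Let $\Xi_{\mu\mu'}=(\bar x_\mu\cdot\bar x_{\mu'})^2/N^2$. Lemma 2.1 of Ref. [28] states that w.h.p.

$$\|\Xi-\mathbb E\Xi\|_{\rm op}\le C\big(1/N+\sqrt{n/N^2}+n/N^2\big).$$

We have $\mathcal A^*\mathcal A=N^2[\Xi-\mathbb E\Xi+(1-1/N)I]$. Hence w.h.p. $\|\mathcal A(d)\|_F\le2N|d|$ for all $d$. Since $\|S\|_F^2\le1/(c_0N)$, the bound on $Q(S)$ follows by duality.

It also follows that $\Lambda$ is $2/\sqrt{c_0}$-Lipschitz for $\|\cdot\|_n$. The same is true of $\mathbb E\Lambda$, because $\mathbb E\|\mathcal A(d)\|_F^2\le N^2|d|^2$.

For fixed $d$, the function $\Lambda(d)$ is Lipschitz in $(\bar x_\mu)$ with constant $2\|d\|_n/(c_0N)$. The logarithmic Sobolev inequality on a product of spheres shows that a fixed deviation from the mean has probability exponentially small in $N^2$. A net of the ball $\|d\|_n\le T$ at fixed resolution has $\exp(O(n))$ points, and $n=o(N^2)$. Therefore

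$$\sup_{\|d\|_n\le T}|\Lambda(d)-\mathbb E\Lambda(d)|=o(1).$$

The summands of $\mathcal A(d)$ are independent and centered, so Jensen's inequality gives $\mathbb E\Lambda(d)\ge\mathbb E\Lambda(d\mathbf 1_I)$. Also $\Lambda\ge0$, by taking $S=I/N$. It thus suffices to bound $\mathbb E\Lambda(d)$ for deterministic $d$ with bounded entries and with $\|d\|_n$ bounded away from zero.

For such $d$, the spectral distribution of $\mathcal A(d)/(\|d\|_n\sqrt{nN})$ converges in probability to the semicircle law on $[-2,2]$. To see this, replace each normalized summand $X$ by a Gaussian matrix with the same covariance. The resulting sum is $\sqrt{N/(N+2)}$ times the traceless part of a normalized GOE matrix.

Apply Lindeberg's method to the squared distance between the Stieltjes transform and that of the semicircle, at a fixed nonreal point. By Hölder's inequality for Schatten norms, its third derivative along $X$ is $O(N^{-1}\operatorname{tr}|X|^3)$. For either kind of summand, this has expectation $O(N^{1/2}n^{-3/2})$. The total error is $O(\alpha^{-1/2})$, which proves the convergence.

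Finally, choose $c_0$ smaller than the semicircle mass of $(2-2\varepsilon,2]$. W.h.p., at least $c_0N$ eigenvalues exceed $2-2\varepsilon$. The projector onto their eigenvectors, divided by its trace, lies in $\mathcal S$. Hence $\mathbb E\Lambda(d)\ge2(1-\varepsilon)\|d\|_n-o(1)$. ∎
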